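\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}

\title{On the Number of Colluders Needed to Remove Sparse and Finite Alphabet Fingerprints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact recovery of a host signal of length $N$ by a uniformly random coalition of $K$ users who hold noiseless fingerprinted copies. Suppose that the fingerprints have equal $\ell_1$ norm and that, in each coordinate, each sign is given to at most a fraction $\theta<1/2$ of the users. We show that one linear program recovers the host except with probability at most $4N^2(4\theta(1-\theta))^K$. This is the square of the Chernoff and union bound for the median attack. For Steiner equiangular tight frames with balanced signs and fixed $K\geq5$, the failure probability has order $N^{2-K/2}$. No attack has a smaller order when the host is arbitrary and the order of the rows is secret. In that model, five colluders are necessary and sufficient for a small fixed failure probability and large $N$. We also find the sharp collusion threshold for i.i.d.\ fingerprints from any fixed, known law with finite support, and the law that maximizes it for each alphabet size.
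\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{content} owner who wants to trace leaks can add a different weak signal, called a fingerprint, to each copy that is handed out. When a copy surfaces, the owner subtracts the original, or host, and compares the remainder with the list of fingerprints. Users who pool their copies can try to prevent this. Their strongest outcome is to compute the host itself, since nothing is then left to trace.

Equiangular tight frames (ETFs) were proposed as fingerprints by Mixon, Quinn, Kiyavash and Fickus \cite{mqkf}, with the Steiner ETFs of \cite{fmt} as the working example. They resist linear averaging by coalitions whose size grows roughly as the square root of the length $N$, which is close to the general limit of \cite{ekk}.

Etesami and Kiyavash \cite{ek14,ek16} showed that a finite alphabet allows a far stronger attack, which estimates each coordinate of the host from the differences between the copies in that coordinate. Their theorem for Steiner fingerprints \cite[Theorem 4.1]{ek16} is that
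\begin{equation}\label{old}
K\geq 2\log(4N/\delta)
\end{equation}
random colluders recover the host with probability at least $1-\delta$. We know of no later improvement and of no converse. For a Steiner system $S(r,h,n)$ with $\rho=h/n$, their proof contains more than (\ref{old}). For fixed $r$ and $K$ it gives a failure probability $O(\rho^{K/2-r})$, so the sufficiency of $2r+1$ colluders as $\rho\to0$ is implicit there.

In this work, we find the optimal order of the failure probability for fixed $r$ and $K$, and an attack that attains it. The attack outputs the center of the smallest $\ell_1$ ball containing the copies. As in \cite{ek16}, the copies are noiseless and are seen in the basis in which the fingerprints were added. Our main result, Theorem \ref{main}, applies to every matrix with columns of equal $\ell_1$ norm in which each sign fills at most a fraction $\theta<1/2$ of each row. It bounds the failure probability by $4N^2(4\theta(1-\theta))^K$, with no assumption on the alphabet or on the dependence between rows. For every fixed $\theta$, no attack has a smaller first-order threshold on this class (Theorem \ref{sharp}).

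For Steiner fingerprints the bound is $O_r((2\rho)^{K-2r})$, which doubles the exponent above. When the host is arbitrary and the order of the rows is secret, we prove a lower bound with the same exponent for all attacks. It holds for $n\geq4rh$ and for $K$ from $2r$ up to within a factor $r$ of the size at which failure becomes impossible (Theorem \ref{steiner}). We also treat i.i.d.\ fingerprints with a fixed known law. There we find the exact threshold and solve, at the level of the error exponent, the design problem raised in the conclusion of \cite{ek16} (Theorem \ref{iid}).

Several ingredients have precedents. Equal Euclidean norms are used in \cite[Lemma 7]{mqkf} to recover the host from copies that lie in no common hyperplane, which takes $K>N$. For binary data, our linear program is the usual relaxation of the closest string problem \cite{lmw}. In worst-case reconstruction of binary sequences, Papadopoulou \emph{et al.} \cite{pyrw} showed that majority voting is suboptimal when the number of errors is fixed exactly, and proposed a weighted vote. The event in our key lemma is a margin condition on a convex combination of classifiers, of the kind studied in \cite{sfbl,ls}. Those works give asymptotic generalization bounds, whereas we need the exact power of $N$. Theorem \ref{iid} applies classical results of Chernoff \cite{chernoff} and Fej\'er \cite{fejer}.

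Section \ref{setup} fixes the model, and Section \ref{attack} gives the attack and the main theorem. Steiner fingerprints are treated in Section \ref{etf} and random fingerprints in Section \ref{random}. Section \ref{concl} concludes, and the Appendix contains the proofs.

Logarithms are natural unless a base is shown. We write $(a)_k=a(a-1)\cdots(a-k+1)$, and $\ind\{\cdot\}$ is an indicator.

\section{Problem Setup}\label{setup}
Let $\bF=[f_{i,m}]$ be a real $N\times M$ matrix with columns $\bff_1,\dots,\bff_M$. For a host $\bs\in\mathbb{R}^N$, user $m$ is given
\[
\bq_m=\bs+\bff_m .
\]
A coalition of size $K\leq M$ is a sequence $(m_1,\dots,m_K)$ of distinct users. Unless we say otherwise it is uniformly random, as in the proof of (\ref{old}). An attack computes an estimate $\hat\bs$ from the $K$ copies, and it \emph{fails} if $\hat\bs\neq\bs$. Rescaling $\bF$ affects none of our results, so we omit the factor that normalizes the energy.

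\begin{definition}
Let $0<\theta<1/2$. The matrix $\bF$ is \emph{$\theta$-sparse} if all its columns have the same $\ell_1$ norm, and each row has at most $\theta M$ positive and at most $\theta M$ negative entries.
\end{definition}

For the alphabet $\{-1,0,1\}$, the condition on the columns is exactly the usual requirement of equal energy. For instance, in a ternary tight frame whose columns all have $w$ nonzero entries, each row has $wM/N$ nonzero entries. Such a frame is $(w/N)$-sparse if $w<N/2$.

\section{Attack Strategy}\label{attack}
The colluders output
\begin{equation}\label{lp}
\hat\bs\in\arg\min_{\bx\in\mathbb{R}^N}\ \max_{1\leq j\leq K}\|\bq_{m_j}-\bx\|_1 .
\end{equation}
This is a linear program with $O(NK)$ variables and constraints. It uses nothing but the copies. Let $P_K$ be the probability that $\bs$ is not its unique solution. This number does not depend on $\bs$.

To see when the attack can fail, let $\bF$ be $\theta$-sparse. Suppose that $\bx=\bs+\bd$, with $\bd\neq0$, does at least as well as $\bs$ in (\ref{lp}). Since the columns have equal norm, $\|\bff_{m_j}-\bd\|_1\leq\|\bff_{m_j}\|_1$ for \emph{every} $j$. For real $f$ and $d$ we have
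\[
|f-d|-|f|\geq|d|\,(1-2\,\ind\{fd>0\}).
\]
Summing over the coordinates gives
\begin{equation}\label{half}
\sum_{i=1}^N\frac{|d_i|}{\|\bd\|_1}\,\ind\{f_{i,m_j}d_i>0\}\geq\frac12,
\quad j=1,\dots,K.
\end{equation}

\begin{example}
\textit{Suppose that the fingerprints of four colluders read $(1,1,0,0)$ in one row, and that in each other row no two of them have the same nonzero sign. Taken alone, the first row is explained equally well by $(0,0,-1,-1)$ and a shifted host. However, the sets of rows counted in (\ref{half}) for $j=2,3,4$ are disjoint, so they cannot each have weight $1/2$. Hence (\ref{lp}) returns the host.}
\end{example}

Condition (\ref{half}) says that the coalition is fractionally covered, with total weight two, by sets of users who share a sign in some row. The weights may depend on the coalition and may be spread over many rows. The next lemma shows that this freedom costs only the square of the number of sets.

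\begin{lemma}\label{cover}
\textit{Let $0<\theta<1/2$, and let $\cA_1,\dots,\cA_J\subseteq\{1,\dots,M\}$ each have size at most $\theta M$. Let $\cE$ be the set of $(m_1,\dots,m_K)\in\{1,\dots,M\}^K$ for which some probability vector $(w_1,\dots,w_J)$ satisfies
\[
\sum_{a=1}^Jw_a\ind\{m_j\in\cA_a\}\geq\frac12,\quad j=1,\dots,K .
\]
Then $|\cE|/M^K\leq J^2(4\theta(1-\theta))^K$.}
\end{lemma}
\begin{IEEEproof}See the Appendix.\end{IEEEproof}

\begin{theorem}\label{main}
\textit{For every $\theta$-sparse matrix and every $K\leq M$,
\begin{equation}\label{mainbound}
P_K\leq4N^2\big(4\theta(1-\theta)\big)^K .
\end{equation}
Thus the host is recovered with probability at least $1-\delta$ if
\begin{equation}\label{mainK}
K\geq\frac{2\log(2N)+\log(1/\delta)}{-\log(4\theta(1-\theta))}.
\end{equation}
If $K>2\theta M$, every coalition recovers the host.}
\end{theorem}
\begin{IEEEproof}See the Appendix.\end{IEEEproof}

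For comparison, the Chernoff and union bounds give $2N(4\theta(1-\theta))^{K/2}$ for the coordinatewise median. The right side of (\ref{mainbound}) is the square of this.

\section{Attack on Steiner Equiangular Tight Frames}\label{etf}
Let $2\leq r\leq h<n$. A Steiner system $S(r,h,n)$ has $n$ points and blocks $\cB_1,\dots,\cB_N$ of $h$ points each, such that any $r$ distinct points lie in exactly one block. Put $\rho=h/n$. Then
\begin{equation}\label{Nrho}
\rho^{-r}\leq N=\binom nr\Big/\binom hr\leq(e/\rho)^r .
\end{equation}

A \emph{Steiner fingerprint matrix} places an even number $m_0$ of users at each point, so that $M=nm_0$. In row $i$, users at points outside $\cB_i$ receive $0$. At each point of $\cB_i$ the signs are balanced: half of the users receive $+1$ and half receive $-1$. We assume nothing else about the signs. This covers the matrices $\bF_{ETF}(r,h,n,m_0)$ of \cite{ek16}, where the signs are nonconstant rows of a normalized Hadamard matrix. The matrix is an ETF when $r=2$, $m_0=1+(n-1)/(h-1)$, and distinct Hadamard rows are used at each point \cite{fmt}.

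Every point lies in the same number of blocks, so these matrices are $(\rho/2)$-sparse. Under the assumption $n>8h$ of \cite{ek16}, Theorem \ref{main} therefore replaces (\ref{old}) by
\[
K\geq\log_2(2N)+\tfrac12\log_2(1/\delta),
\]
which is a weaker requirement for all $N$ and $\delta\in(0,1)$. The gain grows as $\rho$ decreases. For the frame $\bF_{ETF}(2,2,128,128)$ simulated in \cite{ek16}, with $N=8128$ and $\delta=0.01$, (\ref{old}) asks for $30$ colluders and (\ref{mainK}) for $7$. At $K=30$, (\ref{mainbound}) is below $10^{-36}$.

A converse needs some secret, because a user who knows his own fingerprint can subtract it. We keep only the order of the rows secret. The colluders are given $\bF$ and their own indices, and the copies are made from $\bF$ with its rows rearranged by an unknown permutation $\pi$. Define
\[
P_K^*=\inf_{\hat\bs}\ \sup_{\pi,\,\bs\in\mathbb{R}^N}\Pr(\hat\bs\neq\bs),
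\]
where the infimum is over all attacks, randomized or not. Clearly $P_K^*\leq P_K$.

\begin{theorem}\label{steiner}
\textit{Let $\bF$ be a Steiner fingerprint matrix. Put $c_r=8(2e)^{2r}$ and $L=(h-r+1)m_0$. Then
\begin{equation}\label{up}
P_K\leq c_r(2\rho)^{K-2r},
\end{equation}
and $P_K=0$ for $K>hm_0$. If $n\geq4rh$, then $P_K^*\geq2^{-2r-3}$ for $K\leq2r$, and
\begin{equation}\label{low}
P_K^*\geq\frac1{c_r}\Big(\frac{\rho}{er}\Big)^{K-2r}
\quad\text{for }2r\leq K\leq L .
\end{equation}}
\end{theorem}
\begin{IEEEproof}See the Appendix.\end{IEEEproof}

Note that $L\geq hm_0/r$, and that for $r=2$ the condition $n\geq4rh$ is implied by the assumption of \cite{ek16}. Let $K^*(\delta)$ be the least $K$ with $P_K^*\leq\delta$.

\begin{corollary}\label{cor}
\textit{If $n\geq4rh$ and $0<\delta<1/c_r$, then
\begin{align*}
K^*(\delta)&\leq\min\Big\{hm_0+1,\ 2r+\Big\lceil\frac{\log(c_r/\delta)}{\log(1/(2\rho))}\Big\rceil\Big\},\\
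K^*(\delta)&\geq\min\Big\{L+1,\ 2r+\frac{\log(1/(c_r\delta))}{\log(er/\rho)}\Big\}.
\end{align*}
Now fix $r$ and let $N\to\infty$. For fixed $0<\delta<2^{-2r-3}$, eventually $K^*(\delta)=2r+1$. If also $m_0\to\infty$, as is automatic for Steiner ETFs, then for fixed $K\geq2r$ both $P_K^*$ and $P_K$ are $\Theta(N^{2-K/r})$.}
\end{corollary}
\begin{IEEEproof}See the Appendix.\end{IEEEproof}

So for fixed $\delta<1/128$, a large Steiner ETF with balanced signs is broken by five colluders and not by four. Each further colluder lowers the optimal failure probability by a factor of order $\sqrt N$.

A finer analysis of the earlier attack could not give this rate. Call an attack \emph{coordinatewise} if $\hat s_i=\varphi(q_{i,m_1},\dots,q_{i,m_K})$ for a single, possibly randomized, rule $\varphi$ that commutes with adding a constant to all its arguments. The attack of \cite{ek14,ek16}, the mean and the median are all of this form.

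\begin{lemma}\label{rowwise}
\textit{If $n\geq8h$, $K\geq2r$ and $m_0\geq2K$, every coordinatewise attack on a Steiner fingerprint matrix fails with probability at least $\frac12\,4^{-K}\rho^{\lceil K/2\rceil-r}$.}
\end{lemma}
\begin{IEEEproof}See the Appendix.\end{IEEEproof}

\section{Attack on Random Structures}\label{random}
\subsection{Ternary Fingerprints of Equal Energy}
Theorem \ref{steiner} shows that the power $N^2$ in (\ref{mainbound}) cannot be lowered. A random construction shows that the coefficient of $\log N$ in (\ref{mainK}) is also optimal for every $\theta$, even over the ternary alphabet. Here an attack may use $N$, $M$, $\theta$ and the indices of the colluders, but it is not given $\bF$.

\begin{theorem}\label{sharp}
\textit{Fix $\theta\in(0,1/2)$ and $\varepsilon\in(0,1)$. Let $M=N^2$ and
\[
K\leq(1-\varepsilon)\frac{2\log N}{-\log(4\theta(1-\theta))}.
\]
For every attack there are a $\theta$-sparse matrix over $\{-1,0,1\}$ and a host on which it succeeds with probability $o(1)$ as $N\to\infty$, uniformly over attacks.}
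\end{theorem}
\begin{IEEEproof}See the Appendix.\end{IEEEproof}

\subsection{Independent Entries from a Finite Alphabet}
Now let the entries of $\bF$ be i.i.d.\ with a known law $p$, whose support is $\Xi=\{\xi_1<\dots<\xi_l\}$ with $l\geq2$. The rows are then independent, and no norm constraint links them. The attack of \cite{ek16} is the maximum likelihood rule
\begin{equation}\label{ml}
\hat s_i\in\arg\max_x\prod_{j=1}^Kp(q_{i,m_j}-x).
\end{equation}
It is analyzed there for uniform and for symmetric ternary laws. For a general law, define
\begin{equation}\label{gamma}
\gamma(p)=\max_{t\neq0}\ \min_{0\leq\alpha\leq1}\sum_{x:\ x,\,x+t\in\Xi}p(x)^{1-\alpha}p(x+t)^\alpha .
\end{equation}

\begin{theorem}\label{iid}
\textit{For i.i.d.\ fingerprints with a known law $p$ on $l\geq2$ points, the following hold.
\begin{enumerate}
\item The attack (\ref{ml}) fails with probability at most $l(l-1)N\gamma(p)^K$.
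\item Fix $p$ and $\varepsilon\in(0,1)$, and let $K\leq(1-\varepsilon)\log N/\log(1/\gamma(p))$. There is a random host, independent of $\bF$, on which every attack succeeds with probability $o(1)$ as $N\to\infty$.
\item We have $0<\gamma(p)\leq\cos\frac{\pi}{l+1}$. Equality holds if and only if $\Xi$ is an arithmetic progression and
\begin{equation}\label{sine}
p(\xi_k)=\frac2{l+1}\sin^2\frac{k\pi}{l+1},\quad k=1,\dots,l .
\end{equation}
\end{enumerate}}
\end{theorem}
\begin{IEEEproof}See the Appendix.\end{IEEEproof}

Translating and scaling $\Xi$ leave $\gamma$ unchanged, so (\ref{sine}) remains optimal under the zero mean and energy constraints. Its threshold is $\log N/\log\sec\frac\pi{l+1}$, and the coefficient of $\log N$ is asymptotic to $2l^2/\pi^2$ for large $l$. The uniform law on a progression has $\gamma=1-1/l$, so its coefficient is only about $l$.

For $l=3$ the best law is $(\frac14,\frac12,\frac14)$, and $K\geq2\log_2(6N/\delta)$ suffices against every ternary law. The coefficient $1/\log(4/3)\approx3.48$ in \cite[Lemma 5.3]{ek16} is thus replaced by the optimal $2/\log2\approx2.89$.

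\section{Conclusion}\label{concl}
Giving sparse fingerprints equal $\ell_1$ norm links their coordinates, and colluders can exploit this with one linear program. For Steiner ETFs with balanced signs and secret row order, the program attains the optimal order of failure probability for each fixed $K\geq5$. For i.i.d.\ fingerprints, a squared sine law gives the highest threshold, which is still logarithmic in $N$ for a fixed alphabet size. These results concern exact recovery from noiseless copies. They do not cover fingerprints embedded in a secret rotated basis.

\section{Appendix}

\noindent\textit{Proof of Lemma \ref{cover}}\\
We use a product of nonnegative factors, as in the martingale proof of the Chernoff bound, but the factors are built from the event $\cE$ itself.

Let $m_1,\dots,m_K$ be independent and uniform, and let $P=|\cE|/M^K$. We may assume $P>0$. Put $G_j=\Pr(\cE\mid m_1,\dots,m_j)$, so that $G_0=P$ and $G_K$ is the indicator of $\cE$. Let $z_j=G_j/G_{j-1}$ if $G_{j-1}>0$, and $z_j=1$ otherwise. Then $z_j\geq0$ is a function of $m_1,\dots,m_j$, and
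\[
\mathbb{E}[z_j\mid m_1,\dots,m_{j-1}]=1 .
\]
On $\cE$, every $z_j$ is positive and $\prod_jz_j=1/P$.

Define
\[
\tau=\frac{1-2\theta}{\sqrt{\theta(1-\theta)}}>0,\qquad
v(z)=\frac{\sqrt{\tau^2+4z}-\tau}{2}.
\]
The function $v$ is nonnegative and concave on $[0,\infty)$. It satisfies $v(z)(v(z)+\tau)=z$ and $v(1)=\sqrt{\theta/(1-\theta)}$. For $a=1,\dots,J$, set
\[
Y_a=\prod_{j=1}^K\big(v(z_j)+\tau\,\ind\{m_j\in\cA_a\}\big).
\]
By Jensen's inequality, the mean of the $j$th factor given $m_1,\dots,m_{j-1}$ is at most
\[
v(1)+\tau\theta=2\sqrt{\theta(1-\theta)}=:\beta .
\]
Hence $\mathbb{E}[Y_a]\leq\beta^K$.

Now take a sequence in $\cE$, with weights $w_a$, and put $\alpha_j=\sum_aw_a\ind\{m_j\in\cA_a\}\geq1/2$. Then
\begin{align*}
\sum_aw_a\log Y_a
&=\sum_j\Big(\log v(z_j)+\alpha_j\log\frac{v(z_j)+\tau}{v(z_j)}\Big)\\
&\geq\frac12\sum_j\log z_j=\frac12\log\frac1P .
\end{align*}
So $\max_aY_a\geq P^{-1/2}$ everywhere on $\cE$. Taking expectations,
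\[
P\cdot P^{-1/2}\leq\sum_{a=1}^J\mathbb{E}[Y_a]\leq J\beta^K .
\]
Squaring proves the lemma.\hfill$\blacksquare$

\medskip
\noindent\textit{Proof of Theorem \ref{main}}\\
For each row $i$ and each $\sigma\in\{-1,1\}$, let $\cA_{i,\sigma}=\{m:\sigma f_{i,m}>0\}$. These are $2N$ sets of size at most $\theta M$. If $\bs$ is not the unique solution of (\ref{lp}), then (\ref{half}) holds for some $\bd\neq0$. For each $i$ with $d_i\neq0$, give $\cA_{i,\operatorname{sign}d_i}$ the weight $|d_i|/\|\bd\|_1$, and give all other sets weight zero. Each colluder then lies in sets of total weight at least $1/2$. Summing over the $K$ distinct colluders gives $K/2\leq\theta M$, which proves the last claim.

To generate the coalition, draw independent uniform users until $K$ distinct ones have appeared, and list these in order of appearance. Each of the first $K$ draws belongs to the coalition. So whenever the coalition admits weights as above, the first $K$ draws form a sequence in $\cE$. Lemma \ref{cover} with $J=2N$ gives (\ref{mainbound}), and (\ref{mainK}) follows.\hfill$\blacksquare$

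\medskip
\noindent\textit{Proof of Theorem \ref{steiner}}\\
Apply Theorem \ref{main} with $\theta=\rho/2$. Then $2\theta M=hm_0$, and (\ref{Nrho}) gives
\[
P_K\leq4N^2(2\rho)^K\leq4(2e)^{2r}(2\rho)^{K-2r}.
\]

For the lower bounds, define for rows $i\neq i'$
\[
\cC_{i,i'}=\{m:\ f_{i,m}-f_{i',m}=1\}.
\]
This set contains $m_0/2$ users at each point that lies in exactly one of $\cB_i$ and $\cB_{i'}$, and no others. Two blocks share at most $r-1$ points, so $|\cC_{i,i'}|\geq L$. Let $Q_K$ be the probability that the coalition is contained in some $\cC_{i,i'}$.

We first show that
\begin{equation}\label{swap}
P_K^*\geq Q_K/2 .
\end{equation}
Let $\pi$ be a uniform permutation, with row $i$ of $\bF$ placed in coordinate $\pi(i)$. Let $\bs$ be uniform on $\{1,\dots,T\}^N$, with $\pi$, $\bs$ and the coalition independent. Fix a coalition contained in some $\cC_{i,i'}$, and fix such a pair $(i,i')$.

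Given $(\pi,\bs)$, form $\pi'$ by exchanging the values $\pi(i)$ and $\pi(i')$. Form $\bs'$ by adding $1$ to coordinate $\pi(i)$ of $\bs$ and subtracting $1$ from coordinate $\pi(i')$. The map $(\pi,\bs)\mapsto(\pi',\bs')$ is an involution. It changes the host, and it leaves all $K$ copies unchanged because $f_{i,m}=f_{i',m}+1$ for each colluder $m$. The success probabilities of any attack at these two points therefore sum to at most one. With probability $(1-1/T)^2$ the host $\bs'$ also lies in $\{1,\dots,T\}^N$, and then the two points are equally likely. So the average failure probability is at least $\frac12(1-1/T)^2Q_K$. Letting $T\to\infty$ proves (\ref{swap}).

Next we bound $Q_K$. Call a sequence of $2r$ points \emph{separated} if its first $r$ points are distinct and lie in a block $\cB_i$, its last $r$ points are distinct and lie in a block $\cB_{i'}$, and neither group meets the block of the other. Independent uniform points fail to be separated with probability at most
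\[
\frac{r(r-1)}n+2r\rho\leq3r\rho\leq\frac34 .
\]
So there are at least $n^{2r}/4$ separated sequences. Each consists of $2r$ distinct points and determines $(i,i')$. At each of its points there are $m_0/2$ users of $\cC_{i,i'}$. This gives at least $4^{-r-1}M^{2r}$ choices of $(m_1,\dots,m_{2r})$, and hence $Q_K\geq Q_{2r}\geq4^{-r-1}$ for $K\leq2r$. By (\ref{swap}), $P_K^*\geq2^{-2r-3}$ in that range.

For $2r\leq K\leq L$, each of these choices extends inside its set $\cC_{i,i'}$ in at least $(L-2r)_{K-2r}$ ways. The geometric mean of the $K$ largest factors of $L!$ is at least $(L!)^{1/L}\geq L/e$. Therefore
\[
(L-2r)_{K-2r}\geq\frac{(L)_K}{L^{2r}}\geq e^{-K}L^{K-2r}.
\]
Also $L/M\geq\rho/r$, since $r(h-r+1)-h=(r-1)(h-r)\geq0$. Dividing the number of sequences by $(M)_K\leq M^K$, we obtain
\[
Q_K\geq4^{-r-1}e^{-2r}\Big(\frac\rho{er}\Big)^{K-2r}.
\]
Together with (\ref{swap}), this is (\ref{low}).\hfill$\blacksquare$

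\medskip
\noindent\textit{Proof of Corollary \ref{cor}}\\
The upper bound on $K^*(\delta)$ follows by solving (\ref{up}) for $K$ and using $P_K=0$ for $K>hm_0$. If $P_K^*\leq\delta<1/c_r<2^{-2r-3}$, then $K>2r$. So either $K>L$ or (\ref{low}) applies, which gives the lower bound.

For fixed $r$, (\ref{Nrho}) gives $\rho=\Theta(N^{-1/r})$. Hence $n\geq4rh$ eventually, and $P_{2r+1}\to0$, while $P_K^*\geq2^{-2r-3}$ for $K\leq2r$. If $m_0\to\infty$, any fixed $K$ is eventually at most $L$, and (\ref{up}) and (\ref{low}) both have order $N^{2-K/r}$. For Steiner ETFs, $m_0\geq1/\rho\to\infty$.\hfill$\blacksquare$

\medskip
\noindent\textit{Proof of Lemma \ref{rowwise}}\\
Let $k=\lceil K/2\rceil$. Consider the pattern of $k$ ones followed by $K-k$ zeros, and the pattern obtained by subtracting $1$ from every entry. Since $\varphi$ commutes with translations, it errs with probability at least $1/2$ on one of the two, whatever the value of $s_i$. That pattern has $k'$ nonzero entries, all of one sign, where $r\leq k'\leq k$.

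Count the coalitions that show this pattern in some row, with the users in the first $r$ nonzero positions at distinct points. These points determine the row, so the count is
\[
(n)_r\Big(\frac{m_0}2\Big)^r\Big(\frac{hm_0}2-r\Big)_{k'-r}(M-hm_0)_{K-k'} .
\]
The hypotheses give $n-r\geq n/2$, $hm_0/2-K\geq\rho M/4$ and $M-hm_0-K\geq M/2$. So the count is at least $(M/4)^K\rho^{k-r}$. Dividing by $(M)_K\leq M^K$ and multiplying by $1/2$ finishes the proof.\hfill$\blacksquare$

\medskip
The last two proofs use Chernoff's theorem \cite{chernoff} in the following form. Let $\mu\neq\nu$ be laws on a finite set whose supports meet. Let $e_K>0$ be the least error probability in deciding between them from $K$ independent samples, with equal priors. Then
\[
\lim_{K\to\infty}e_K^{1/K}=\kappa:=\min_{0\leq\alpha\leq1}\sum_{x:\,\mu(x)\nu(x)>0}\mu(x)^{1-\alpha}\nu(x)^\alpha .
\]
Fix $\eta\in(0,1)$. As $0<\kappa<1$, there is $c>0$ with $e_K\geq c\kappa^{(1+\eta/4)K}$ for all $K$. So if $\kappa^K\geq N^{-1+\eta}$ and $N$ is large, then $e_K\geq N^{-1+\eta/2}$. For $N_0$ independent copies of this testing problem the posterior law is a product. Any rule therefore decides all of them correctly with probability at most
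\begin{equation}\label{many}
(1-e_K)^{N_0}\leq\exp\big(-N_0N^{-1+\eta/2}\big).
\end{equation}

\medskip
\noindent\textit{Proof of Theorem \ref{sharp}}\\
Choose a fixed $\theta'<\theta$ so close to $\theta$ that $\kappa=2\sqrt{\theta'(1-\theta')}$ satisfies $\kappa^K\geq N^{-1+\varepsilon/2}$ throughout the stated range of $K$. Let $b=\lceil2/\theta\rceil$ and $N_0=\lfloor N/(b+1)\rfloor$.

For $i\leq N_0$, put $f_{i,m}=\sigma_ig_{i,m}$, where the $\sigma_i$ are uniform signs, the $g_{i,m}$ are Bernoulli$(\theta')$, and all are independent. Among the other rows, take $b$ disjoint groups of $N_0$ rows, numbered modulo $b$. User $m$ receives $1$ in the first $N_0-\sum_ig_{i,m}$ rows of group $m\bmod b$. All remaining entries are $0$.

Every column has exactly $N_0$ nonzero entries. For large $N$, each row after the first $N_0$ has at most $\lceil M/b\rceil\leq\theta M$ nonzero entries. By Hoeffding's inequality, $\bF$ is $\theta$-sparse except with probability at most $N_0e^{-2M(\theta-\theta')^2}=o(1)$.

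Let $s_i=(1-\sigma_i)/2$ for $i\leq N_0$, and $s_i=0$ otherwise. Fix the coalition. In a row $i\leq N_0$, its copies are i.i.d.\ Bernoulli$(\theta')$ if $s_i=0$, and i.i.d.\ Bernoulli$(1-\theta')$ if $s_i=1$. By symmetry and convexity in $\alpha$, Chernoff's constant for this pair is $\kappa$. So (\ref{many}), with $\eta=\varepsilon/2$, bounds the success probability of any attack that sees only these rows.

The other rows of the copies take at most $(N_0+1)^K$ values. An attack that does not see them can guess them uniformly, so seeing them raises the best success probability by at most this factor. Every attack thus succeeds with probability at most
\[
(N_0+1)^K\exp\big(-N_0N^{-1+\varepsilon/4}\big)=o(1),
\]
because $K=O(\log N)$. The same holds after conditioning on $\bF$ being $\theta$-sparse. By averaging, it holds for some fixed $\theta$-sparse $\bF$ and some fixed $\bs$.\hfill$\blacksquare$

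\medskip
\noindent\textit{Proof of Theorem \ref{iid}}\\
1) Write $b_j=f_{i,m_j}$. If (\ref{ml}) returns $s_i-t$ with $t\neq0$, then
\[
\prod_jp(b_j+t)\geq\prod_jp(b_j)>0 .
\]
So $t$ is one of at most $l(l-1)$ nonzero differences of $\Xi$. Fix $t$ and $\alpha\in[0,1]$. A vector $(b_j)$ that satisfies this inequality has $b_j+t\in\Xi$ for all $j$, and its probability is at most $\prod_jp(b_j)^{1-\alpha}p(b_j+t)^\alpha$. Summing over such vectors and minimizing over $\alpha$ gives at most $\gamma(p)^K$. A union bound over $t$ and $i$ proves the claim.

2) Let $t$ attain the maximum in (\ref{gamma}), and let $\bs$ be uniform on $\{0,-t\}^N$. The rows are $N$ independent tests between $\mu(x)=p(x)$ and $\nu(x)=p(x+t)$, for which $\kappa=\gamma(p)$. Apply (\ref{many}) with $N_0=N$ and $\eta=\varepsilon$.

3) Taking $t=\xi_2-\xi_1$ shows that $\gamma(p)>0$. The adjacency matrix of a path on $u$ vertices has the simple largest eigenvalue $2\cos\frac\pi{u+1}$, with eigenvector $(\sin\frac{k\pi}{u+1})_{k=1}^u$. This gives the inequality of Fej\'er \cite{fejer},
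\begin{equation}\label{fej}
\sum_{k=1}^{u-1}y_ky_{k+1}\leq\cos\frac\pi{u+1}\,\sum_{k=1}^uy_k^2,
\end{equation}
with equality exactly for multiples of that eigenvector.

For any $t\neq0$, split $\Xi$ into maximal arithmetic progressions of step $|t|$. Applying (\ref{fej}) to $y=\sqrt p$ on each of them gives
\[
\sum_x\sqrt{p(x)p(x+t)}\leq\cos\frac\pi{l+1}.
\]
Taking $\alpha=1/2$ in (\ref{gamma}) proves the upper bound. Since $p>0$ on $\Xi$, equality forces a single progression of length $l$ and the law (\ref{sine}).

Conversely, take that law and let $t$ be the step of the progression. The sum in (\ref{gamma}) is convex in $\alpha$. It is invariant under $\alpha\mapsto1-\alpha$, because $p(\xi_k)=p(\xi_{l+1-k})$. Its minimum is therefore at $\alpha=1/2$, where it equals $\cos\frac\pi{l+1}$.\hfill$\blacksquare$

\end{document}
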